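# Nearest $q$-Metric Representations of Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network assigns dissimilarities to some pairs of nodes, whereas a $q$-metric assigns to all pairs distances whose $q$-th powers obey the triangle inequality. The canonical projection of networks onto $q$-metrics can only lower weights, and may land far from the data. We ask when one can instead find the $q$-metric that is nearest to a network in the $\ell_p$ norm, and show that there is a sharp threshold at $p=q$. For $1<p<\infty$, the nearest $q$-metric is unique for every network if and only if $p\ge q$. Assuming $\mathrm P\ne\mathrm{NP}$, it is computable in polynomial time if and only if $p\geq q$. Moreover, for $p<q<\infty$ it is NP-hard to approximate within any power of $\log n$, and quasi-NP-hard within $2^{(\log n)^{1-\epsilon}}$. These intermediate spaces are therefore harder to fit than both metrics and ultrametrics. Finally, for $p<q<\infty$ the problem remains APX-hard on complete networks.

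## I. Introduction

Measured dissimilarities seldom satisfy the triangle inequality, although many algorithms for search and clustering depend on it. Segarra, Carlsson, Mémoli and Ribeiro [1] proposed to represent such data by $q$-metric spaces, which range from ordinary metrics at $q=1$ to ultrametrics at $q=\infty$. They showed that two axioms single out one projection for each $q$. This *canonical* projection assigns to two nodes the least $q$-norm of a path between them.

The canonical projection is also optimal among those that raise no weight [1, Prop. 2]. That restriction can be expensive. Take two groups of $k$ nodes, with negligible weights inside each group and unit weights across, and let one cross weight be mistakenly recorded as negligible. The canonical projection collapses the two groups and changes $k^2-1$ weights. Raising the faulty weight changes only one.

This suggests looking for the $q$-metric that fits the data best, with weights free to move in either direction. For $q=1$ this is a convex problem, and for $q=\infty$ it is a classical hard problem of hierarchical clustering. Since the set of $q$-metrics is not convex for any $q>1$, one might expect the difficulty to begin immediately after $q=1$ and to grow with $q$. Both expectations turn out to be wrong in general.

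### A. Related work and contributions

The two extreme values of $q$ have been studied at length. For $q=1$, fitting in the $\ell_p$ norm is the metric nearness problem [2]. For $q=\infty$, the fit is computable in polynomial time when $p=\infty$ [3] and is NP-hard when $p=1,2$ [4], [5]. Ailon and Charikar [6] approximate it within $O((\log n\log\log n)^{1/p})$. Their result allows pairs to have different importance, so it covers incomplete networks. For complete networks and $p=1$, a constant factor is known [7].

A related problem minimizes the number of modified weights. It is at least as hard as multicut and length-bounded cut on general graphs [8], and has a constant-factor approximation on complete ones [9]. For $1<q<\infty$, the canonical projection is studied in [1], [10], but we know of no earlier work on nearest projections.

Two of our tools are borrowed. Convexity after a power substitution is familiar from full-dimensional scaling [11] and from the computation of norms of nonnegative matrices [12]. Our main reduction adapts the labeling scheme of Chuzhoy and Khanna [13] for directed multicut, in which copies of an instance are indexed by lattice points and paths are forced to follow one direction. Their theorem does not apply directly, because a $q$-metric can spread a correction along a path and pay much less than a cut. We bound how much such spreading can save.

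Section II states the problem. In Section III we show that uniqueness has its threshold at $p=q$, and that the problem is tractable for $p\ge q$. Section IV contains the main hardness theorem, and Section V treats complete networks. For networks with $n$ nodes and $m$ edges, and assuming $\mathrm P\neq\mathrm{NP}$, the resulting picture is as follows.

| Exponents | What is achievable in polynomial time |
|---|---|
| $p\ge q$ | The optimum, to any precision |
| $p<q<\infty$ | A factor $m^{1/p-1/q}$, but no power of $\log n$ |
| $p<q=\infty$ | A factor $O((\log n\log\log n)^{1/p})$ [6], but not the optimum |

## II. Networks and nearest $q$-metrics

A network $G=(V,E,W)$ is a connected simple undirected graph with $n$ nodes, $m$ edges and positive weights $W$. We write $[k]=\{1,\dots,k\}$. For $q\in[1,\infty]$, a *$q$-pseudometric* is a symmetric function $d:V\times V\to[0,\infty)$ that vanishes on the diagonal and satisfies
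$$
d(a,b)\le\big\|\big(d(a,c),d(c,b)\big)\big\|_q\qquad\text{for all }a,b,c\in V. \tag{1}
$$
It is a *$q$-metric* if it is positive off the diagonal. For finite $q$, condition (1) says that $u=d^q$ is an ordinary pseudometric. We denote the canonical projection by $\mathcal P_q^*$.

For $p\in[1,\infty]$, the *error* of $d$ and the least possible error are
$$
\mathcal E_p(d)=\big\|\big(d(e)-W(e)\big)_{e\in E}\big\|_p,\qquad \Delta_{p,q}(G)=\inf_d\ \mathcal E_p(d), \tag{2}
$$
where $d$ ranges over $q$-pseudometrics. We use three elementary facts.

**(F1)** Clipping the off-diagonal values of $d$ to $[\min W,\max W]$ preserves (1) and increases no term of the error. Hence the infimum in (2) is attained by a $q$-metric, which we call a *nearest $q$-metric*.

**(F2)** If $d\le W'$ on $E$, then applying (1) along paths gives $d\le\mathcal P_q^*(V,E,W')\le W'$ on $E$. In particular, $\mathcal P_q^*(V,E,d|_E)$ agrees with $d$ on $E$. We therefore identify minimizers that agree on $E$, and extend them canonically to the other pairs.

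**(F3)** Definition (2) also makes sense for nonnegative weights, and changing $W$ to $W'$ changes $\Delta_{p,q}$ by at most $\|W-W'\|_p$. Our constructions may thus use zero or irrational weights, which are rounded to positive rationals at the end. They may also be disconnected. Joining the components by unit-weight bridges leaves $\Delta_{p,q}$ unchanged, since a bridge lies on no cycle and is fitted exactly by the canonical extension.

In computational statements, $p$ and $q$ are fixed and are rational or infinite. The weights are rational, and for finite $q$ the output is specified by $d^q$. We say that (2) is *approximable within $\rho$* if a $q$-metric with error at most $\rho\,\Delta_{p,q}(G)+\varepsilon$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$. It is *tractable* if this holds with $\rho=1$.

## III. Uniqueness of nearest projections

The substitution $u=d^q$ makes the constraints linear. The next proposition gives the range in which it also keeps the objective convex.

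**Proposition 1.** *Let $1\le q\le p<\infty$ and $w>0$. The function $\varphi_w(u)=|u^{1/q}-w|^p$ is convex on $[0,\infty)$, and strictly convex if $p>1$.*

**Proof.** The case $p=q=1$ is clear. For $p>1$, put $r=u^{1/q}>0$. For $r\neq w$,
$$
\varphi_w'(u)=\frac pq\,\operatorname{sign}(r-w)\,|r-w|^{p-q}\,\Big|1-\frac wr\Big|^{q-1},
$$
and the derivative is continuous and vanishes at $r=w$. Both $|r-w|$ and $|1-w/r|$ strictly decrease for $r<w$ and strictly increase for $r>w$. Their exponents are nonnegative and not both zero. Hence $\varphi_w'$ is strictly increasing. ∎

**Theorem 1.** *Let $1<p<\infty$ and $1\le q\le\infty$. If $p\ge q$, every network has a unique nearest $q$-metric, which depends continuously on the weights. If $p<q$, uniqueness fails on three-node networks, and no choice of nearest $q$-metric is continuous on them.*

**Proof.** Let $p\ge q$. Problem (2) amounts to minimizing
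$$
\sum_{e\in E}\varphi_{W(e)}\big(u(e)\big) \tag{3}
$$
over the convex cone of pseudometrics $u$. By Proposition 1, the minimizer is unique on $E$. If a sequence of weights converges, the corresponding minimizers are bounded, and by (F3) each of their limit points is optimal for the limiting weights. Continuity follows from uniqueness.

Now let $p<q$. Consider a triangle with weights $(0,0,1)$ and fitted distances $(s,t,r)$. We have
$$
r\le\|(s,t)\|_q\le\|(s,t)\|_p, \tag{4}
$$
and the second inequality is strict unless $st=0$. Therefore
$$
s^p+t^p+|1-r|^p\ \ge\ r^p+|1-r|^p\ \ge\ 2^{1-p},
$$
and the only minimizers are $(\frac12,0,\frac12)$ and $(0,\frac12,\frac12)$.

Perturb the weights to $(\eta+\tau,\eta-\tau,1)$ with $|\tau|\le\eta/2$. By the same limit argument, for small $\eta>0$ every minimizer is close to one of these two points, so $s\ne t$. At $\tau=0$, exchanging $s$ and $t$ gives a second minimizer. For $\tau>0$ every minimizer has $s>t$, since otherwise the exchange would reduce the error by strict convexity of $|\cdot|^p$. Likewise $s<t$ for $\tau<0$. Thus $s-t$ changes sign without vanishing, which rules out a continuous choice. ∎

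When $1<p<\infty$ and $p\ge q$, Theorem 1 defines a projection that fixes every $q$-metric. It differs from $\mathcal P_q^*$ on the example of Section I, so by [1, Thm. 1] it violates the Axiom of Transformation.

### A. Computation

**Proposition 2.** *Problem (2) is tractable for $1\le q\le p\le\infty$.*

**Proof.** Let $p<\infty$. Choose rationals of polynomial size with $0<L\le(\min W)^q$ and $L'\ge2(\max W)^q$. The metrics with off-diagonal entries in $[L,L']$ form a polytope described by $O(n^3)$ inequalities. It contains a minimizer of (3) by (F1), and a ball of radius $L'/8$ around the constant vector $3L'/4$. On this polytope, (3) is convex, can be evaluated efficiently to any precision, and has a Lipschitz constant with polynomially many digits. The ellipsoid method [14] minimizes it to additive accuracy $\varepsilon^p$, which gives error at most $\Delta_{p,q}(G)+\varepsilon$.

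For $p=\infty$ we argue as in [3]. By (F2), error at most $t$ is achievable if and only if $\mathcal P_q^*(V,E,W+t)\ge W-t$ on $E$, in which case this projection achieves it. It suffices to bisect on $t\in[0,\max W]$, evaluating shortest paths to polynomially many digits. ∎

**Corollary 1.** *For $p<q<\infty$, problem (2) is approximable within $m^{1/p-1/q}$.*

**Proof.** Apply Proposition 2 with the $\ell_q$ norm, and use $\mathcal E_q\le\mathcal E_p\le m^{1/p-1/q}\mathcal E_q$. ∎

### B. 2-metric spaces

The 2-metrics are the spaces with no obtuse triangles. They do not form a convex set: for small $\eta$, the triangles $(1,1,\eta)$ and $(1,\eta,1)$ are 2-metric but their average is not. Nevertheless, every network has a unique least-squares 2-metric, obtained by minimizing $\sum_e\big(u(e)-2W(e)\sqrt{u(e)}\big)$ over metrics $u$. By Theorem 1, $q=2$ is the largest exponent for which least-squares fitting always has a unique answer.

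## IV. Hardness of nearest projections

Until Section IV-C we fix $1\le p<q<\infty$ and set
$$
\alpha=\frac pq\in(0,1),\qquad \kappa=\frac1p-\frac1q=\frac{1-\alpha}{p}.
$$
Raising $d^q$ to $x$ on an edge of weight zero contributes $x^\alpha$ to $\mathcal E_p^p$. We first show that (2) contains a covering problem on directed paths with this concave cost, and then that the covering problem is hard.

### A. Path covers

A *path system* $D$ consists of the following data:

- a directed graph on a node set $X$, with heights $\lambda:X\to[T]$ that strictly increase along arcs;
- positive integer costs $c(\xi)$ for $\xi\in X$, whose sum is denoted by $C$;
- a set of *demands* $(s,t)$ with $\lambda(s)<\lambda(t)$, none of which is an arc.

A *cover* is a function $x:X\to[0,\infty)$ whose sum over the interior nodes of every directed path from $s$ to $t$ is at least one, for every demand $(s,t)$. Let $\operatorname{cov}(D)$ be the least value of $\sum_\xi c(\xi)x(\xi)^\alpha$ over all covers. The constant cover shows that $\operatorname{cov}(D)\le C$.

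**Proposition 3.** *Let $M=C\lceil6qT^2\rceil^{\lceil p\rceil}$. From $D$ one can construct, in time polynomial in $M$, a network $G$ with $2M|X|$ nodes and nonnegative integer values of $W^q$ such that*
$$
\tfrac12M\operatorname{cov}(D)\le\Delta_{p,q}(G)^p\le M\operatorname{cov}(D).
$$

**Proof.** We first build a smaller graph, the *skeleton*, with weights $W=U^{1/q}$. Each $\xi\in X$ gives two nodes $\xi^-,\xi^+$ of height $\lambda(\xi)$, joined by a *short* edge with $U=0$. The remaining edges are *long*:

- each arc $\xi\to\xi'$ gives an edge between $\xi^+$ and $\xi'^-$ with $U=\lambda(\xi')-\lambda(\xi)$;
- each demand $(s,t)$ gives an edge between $s^+$ and $t^-$ with $U=\lambda(t)-\lambda(s)+1$.

Long edges have $1\le U\le T$. For a $q$-pseudometric $d$ on the skeleton, define
$$
F(d)=\sum_{\xi\in X}c(\xi)\,d(\xi^-,\xi^+)^p+M\sum_{e\text{ long}}|d(e)-W(e)|^p .
$$

We begin by showing that $\min F\le\operatorname{cov}(D)$. Given a cover $x$, assign length $x(\xi)$ to the short edges and length $U$ to the long ones. Let $u$ be the shortest-path distance, truncated at $T$. Every edge is at least as long as the height difference of its ends, so $u=U$ on the edges that come from arcs.

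Consider a demand $(s,t)$ and a simple path from $s^+$ to $t^-$. If the path uses a demand edge or traverses an arc downward, its length exceeds $\lambda(t)-\lambda(s)$ by at least one. Otherwise it follows a directed path of $D$ and crosses the short edge of each interior node. The same bound then holds because $x$ is a cover. Hence $u=U$ on all long edges, and $F(u^{1/q})\le\sum_\xi c(\xi)x(\xi)^\alpha$.

Conversely, let $d$ minimize $F$. Since $F(d)\le C$, every long edge satisfies $|d-W|\le\eta$, where $\eta=1/(6qT^2)$. As $W\ge1$ on these edges,
$$
|d^q-U|\le q\eta\,W^{q-1}(1+\eta)^{q-1}\le3q\eta T=\frac1{2T}.
$$
A directed path for a demand, together with the demand edge, involves at most $T$ long edges. The triangle inequality for $d^q$ therefore shows that the values $d(\xi^-,\xi^+)^q$ sum to at least $1/2$ over its interior nodes. Thus $x(\xi)=2d(\xi^-,\xi^+)^q$ is a cover, and $\operatorname{cov}(D)\le2\min F$.

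It remains to remove the coefficients from $F$. To obtain $G$, replace each skeleton node by $M$ copies. Replace each long edge by a complete bipartite graph, and the short edge of $\xi$ by a $c(\xi)$-regular bipartite graph, keeping the weights. Placing all copies of a node at distance zero shows that $\Delta_{p,q}(G)^p\le M\min F$.

For the reverse inequality, take any $q$-pseudometric $d$ on $G$. Independently for each $\xi$, choose one of its $c(\xi)M$ short edges uniformly, and let the ends represent $\xi^-$ and $\xi^+$. By regularity and independence, each long edge of the skeleton is represented uniformly among its $M^2$ copies. The restriction $d'$ of $d$ to the representatives thus satisfies $\mathbb E[MF(d')]=\mathcal E_p(d)^p$. Hence $\Delta_{p,q}(G)^p=M\min F$. ∎

### B. Projection games

A *projection game* $\Psi$, or Label Cover instance, is a bipartite multigraph without isolated vertices, with edges $(v_j,w_j)$ for $j\in[J]$. Each edge carries a map $\pi_j$ from a nonempty subset of $[R]$ to $[R]$. A labeling $\ell$ of the vertices by $[R]$ satisfies edge $j$ if $\pi_j(\ell(v_j))=\ell(w_j)$. The value $\operatorname{val}(\Psi)$ is the largest fraction of edges satisfied by one labeling. We write $N\geq\max(J,R)$ for the size of $\Psi$.

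For each $j$ we define a directed graph $D_j$ with a source $s_j$ and a sink $t_j$. It has one *block* for each $b$ in the image of $\pi_j$, and the blocks are arranged in sequence. Block $b$ offers two *routes*. One is the single node $(w_j,b)$. The other is a directed chain through all nodes $(v_j,a)$ with $\pi_j(a)=b$.

The last node of each route points to the first nodes of both routes of the next block. The source points to the first nodes of the first block, and the last nodes of the last block point to the sink. A path from $s_j$ to $t_j$ is thus a choice of one route per block. There are at most $R$ blocks, and each route has at most $R$ nodes.

Different graphs $D_j$ share nodes, so a path in their union could switch from one to another. In the manner of [13], we prevent this by giving each its own direction. Set $H=16R^2+1$ and
$$
z_j=(1,j,j^2),\qquad Y_0=[H]\times[HJ]\times[HJ^2],\qquad Y=[2H]\times[2HJ]\times[2HJ^2].
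$$
The path system $D_\Psi$ is defined as follows.

- Its nodes are the pairs $(\xi,y)$, where $y\in Y$ and $\xi$ is a source, a sink, or a vertex-label pair $(v,a)$ from either side of $\Psi$. The height is the first coordinate of $y$.
- The node $((v,a),y)$ costs the degree of $v$. All other nodes cost one.
- For each $j$, each arc $\xi\to\xi'$ of $D_j$ and each integer $k\ge1$, there is an arc $(\xi,y)\to(\xi',y+kz_j)$ whenever both points lie in $Y$.
- The demands are $\big((s_j,y),(t_j,y+Hz_j)\big)$ for $j\in[J]$ and $y\in Y_0$.

Suppose that a path for such a demand makes the steps $k_iz_{j_i}$. Comparing the three coordinates of $\sum_ik_iz_{j_i}=Hz_j$ gives
$$
\sum_ik_i(j_i-j)^2=Hj^2-2Hj^2+Hj^2=0,
$$
so every $j_i$ equals $j$. The paths for this demand are therefore exactly the paths from $s_j$ to $t_j$ in $D_j$, with their interior nodes placed at points $y+\tau z_j$ for strictly increasing *times* $\tau\in[H-1]$.

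Given a function $x$ on the nodes of $D_\Psi$, write $x_y(v,a)$ for its value at $((v,a),y)$. The least weight of a path through $D_j$ at the fixed point $y$ is
$$
\sigma_j(y)=\sum_{b\in\operatorname{im}\pi_j}\min\Big\{x_y(w_j,b),\ \sum_{a\in\pi_j^{-1}(b)}x_y(v_j,a)\Big\}. \tag{5}
$$
A path of $D_\Psi$ never visits the same point $y$ twice, so the covering constraints do not bound (5) directly. The next proposition shows that they do so at many points, with a loss that is independent of $R$.

**Proposition 4.** *If $x$ is a cover of $D_\Psi$, then for every $j$ at least $|Y|/16$ points $y\in Y$ satisfy $\sigma_j(y)\ge1/8$.*

**Proof.** Fix $j$ and $y_0\in Y_0$. Call a time $\tau\in[H-1]$ *weak* if $\sigma_j(y_0+\tau z_j)<1/8$. We claim that fewer than $8R^2$ times are weak.

Otherwise, take $8R^2$ weak times and split them, in increasing order, into windows $\Omega_1,\dots,\Omega_{2R}$ of $4R$ times each. Let $\mu_i(\tau)$ be the term of the $i$-th block in $\sigma_j(y_0+\tau z_j)$. We first show that block $i$ can be crossed within any window $\Omega$ with total weight at most
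$$
\frac1R\sum_{\tau\in\Omega}\mu_i(\tau). \tag{6}
$$
One of its two routes attains the minimum in (5) at $2R$ times $\tau_1<\dots<\tau_{2R}$ of $\Omega$. For a shift $h\in\{0,\dots,R-1\}$, visit the $l$-th node of that route at time $\tau_{h+l}$. Each pair of a node and a time is used by at most one shift. The average weight over the $R$ shifts is thus at most (6).

Next, for $g\in\{0,\dots,R-1\}$, cross each block $i$ in this way within the window $\Omega_{g+i}$. This gives a path for the demand at $(j,y_0)$. Each pair of a block and a window is used by at most one $g$. Hence the average weight of these $R$ paths is at most
$$
\frac1{R^2}\sum_{\tau\in\Omega_1\cup\dots\cup\Omega_{2R}}\sigma_j(y_0+\tau z_j)<\frac{8R^2}{8R^2}=1.
$$
This contradicts the covering condition and proves the claim.

Since $H-1=16R^2$, at least half of the pairs $(y_0,\tau)\in Y_0\times[H-1]$ satisfy $\sigma_j(y_0+\tau z_j)\ge1/8$. Each point of $Y$ arises from at most $H-1$ pairs. We obtain at least $|Y_0|/2=|Y|/16$ distinct points. ∎

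**Proposition 5.** *If $\operatorname{val}(\Psi)=1$, then $\operatorname{cov}(D_\Psi)\le2J|Y|$. For every $\Psi$,*
$$
\operatorname{cov}(D_\Psi)\ \ge\ 2^{-10}\operatorname{val}(\Psi)^{-(1-\alpha)/2}\cdot2J|Y|.
$$

**Proof.** If $\ell$ satisfies every edge, set $x_y(v,\ell(v))=1$ for all $v$ and $y$, and set $x=0$ elsewhere. In $D_j$, both routes of block $\ell(w_j)$ contain a node of weight one, so $x$ is a cover. The degrees sum to $2J$, so its cost is $2J|Y|$.

For the lower bound, let $x$ be any cover and write its cost as $K\cdot2J|Y|$, where $K>0$. Put
$$
k_j(y)=\sum_ax_y(v_j,a)^\alpha+\sum_bx_y(w_j,b)^\alpha .
$$
The mean of $k_j(y)$ over $[J]\times Y$ is at most $2K$. By Markov's inequality and Proposition 4, at least a fraction $1/16-1/32=1/32$ of the pairs $(j,y)$ satisfy
$$
\sigma_j(y)\ge1/8\qquad\text{and}\qquad k_j(y)\le64K. \tag{7}
$$
Fix a point $y$ at which (7) holds for at least $J/32$ edges $j$. Define
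$$
\delta=(2^{10}K)^{-1/(1-\alpha)},\qquad L(v)=\{a:x_y(v,a)\ge\delta\}.
$$
If $j$ satisfies (7), each of the lists $L(v_j)$ and $L(w_j)$ has at most $64K\delta^{-\alpha}=1/(16\delta)$ labels. Moreover, since $\alpha<1$, the unlisted entries at $v_j$ and $w_j$ sum to at most $64K\delta^{1-\alpha}=1/16$.

If every block of $D_j$ had a route with no listed label, we would get $\sigma_j(y)\le1/16$, contrary to (7). Hence some $a\in L(v_j)$ has $\pi_j(a)\in L(w_j)$. Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. Each edge that satisfies (7) is then satisfied with probability at least $(16\delta)^2$. It follows that $\operatorname{val}(\Psi)\ge8\delta^2\ge\delta^2$, which is the required bound on $K$. ∎

To conclude, we use the hardness of distinguishing $\operatorname{val}(\Psi)=1$ from $\operatorname{val}(\Psi)\le\gamma$.

- For every constant $c>0$, this is NP-hard with $\gamma=(\log N)^{-c}$ [15, Cor. 1.4].
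- By the PCP theorem and parallel repetition [16], [17], a SAT instance of size $s$ reduces to it in time $s^{O(k)}$ with $\gamma=2^{-\Omega(k)}$, for any $k\ge1$.
- The Projection Games Conjecture [18] implies that it is NP-hard with $\gamma=N^{-c}$ for some $c>0$.

**Theorem 2.** *Let $1\le p<q<\infty$.*

1. *Unless $\mathrm P=\mathrm{NP}$, problem (2) is not approximable within $(\log n)^c$ for any constant $c>0$.*
2. *Unless NP has quasi-polynomial-time algorithms, it is not approximable within $2^{(\log n)^{1-\epsilon}}$ for any $\epsilon\in(0,1)$.*
3. *If the Projection Games Conjecture holds and $\mathrm P\ne\mathrm{NP}$, it is not approximable within $n^{c_p(1/p-1/q)}$, where $c_p>0$ depends only on $p$.*

**Proof.** Apply Proposition 3 to $D_\Psi$. The resulting network has $n=O_{p,q}(N^{O(p)})$ nodes. Let $\Theta=(2MJ|Y|)^{1/p}\ge1$. By Proposition 5,
$$
\operatorname{val}(\Psi)=1\ \Rightarrow\ \Delta_{p,q}\le\Theta,\qquad\quad \operatorname{val}(\Psi)\le\gamma\ \Rightarrow\ \Delta_{p,q}\ge2^{-11}\gamma^{-\kappa/2}\,\Theta .
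$$
By (F3), we can make the network connected and its weights positive and rational while changing $\Delta_{p,q}$ by at most $2^{-12}$. An approximation within $2^{-14}\gamma^{-\kappa/2}$, run with $\varepsilon=2^{-14}$, then distinguishes the two cases.

For the first statement, take $\gamma=(\log N)^{-c'}$ with $c'>2c/\kappa$. For the second, take $k=\lceil(\log s)^{1/\epsilon}\rceil$. Then $\log n=O(k^{1+\epsilon})$, so $(\log n)^{1-\epsilon}=o(k)$, while the gap is $2^{\Omega(k)}$. For the third, take $\gamma=N^{-c}$ and use the bound on $n$. ∎

Under the hypotheses of the third statement, and for fixed $p$, the exponent in Corollary 1 is optimal up to a factor that does not depend on $q$.

### C. Ultrametric spaces

Proposition 3 needs finite $q$, because it uses the addition of lengths to distinguish upward paths from all others. Indeed, the algorithm of [6] shows that Theorem 2 does not extend to $q=\infty$ unless $\mathrm P=\mathrm{NP}$. Exact fitting is still hard there, by the known connection with multicut [6]. We include a proof that covers every finite $p$.

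**Proposition 6.** *Unless $\mathrm P=\mathrm{NP}$, problem (2) is not tractable for $p<q=\infty$.*

**Proof.** Given a graph with $m_0$ edges and three terminals, it is NP-hard to find the least number $k$ of edges whose removal separates the terminals pairwise [19]. Give all edges weight zero. Let $\eta=1/(4pm_0)$, and join each pair of terminals by $\lceil m_0\eta^{-p}\rceil+1$ new three-edge paths with weights $0,1,0$.

An optimal cut partitions the nodes into three parts, one per terminal. Put each new node with its adjacent terminal, and use distance zero within parts and one across them. This shows that $\Delta_{p,\infty}^p\le k\le m_0$.

If two terminals are at distance less than $1-\eta$, then (1) forces an error of at least $\eta$ on some edge of each new path between them. Such a fit is not optimal. In an optimal fit, therefore, the original edges with $d\ge1-\eta$ separate the terminals. Hence $\Delta_{p,\infty}^p\ge(1-\eta)^pk\ge k-1/4$, and the value of the fit determines $k$. ∎

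Combining Propositions 2 and 6 with Theorem 2 gives the threshold.

**Corollary 2.** *If $\mathrm P\ne\mathrm{NP}$, then for $p,q\in[1,\infty]$ problem (2) is tractable if and only if $p\ge q$.*

## V. Complete networks

The networks of Section IV leave many pairs unspecified. We now show that the location of the threshold does not depend on this. The construction uses the two competing minimizers behind Theorem 1 to store one bit in each of many small networks.

**Theorem 3.** *For $1\le p<q<\infty$ there is $c>0$ such that, unless $\mathrm P=\mathrm{NP}$, problem (2) is not approximable within $1+c$ on complete networks.*

**Proof.** For a cubic graph $\Gamma$ on $k$ vertices, let $\nu(\Gamma)$ be the least number of edges left uncut by a bipartition. There is $\zeta>0$ such that estimating $\nu(\Gamma)$ within $\zeta k$ is NP-hard [20]. We reduce from this problem.

*A network with two states.* Let $S=A\cup B\cup\{o\}$ be a disjoint union with $|A|=|B|=3$. Give weight one to the pairs between $A$ and $B$, and weight zero to all other pairs. For a pseudometric $u=d^q$ on $S$, let $g(u)=\mathcal E_p(d)^p$. Apart from the terms inside $A$ and inside $B$, this equals
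$$
\frac13\sum_{a\in A,\,b\in B}\Big(d(a,o)^p+d(o,b)^p+3\,|1-d(a,b)|^p\Big).
$$
The function $r^p+3|1-r|^p$ has a unique minimizer $h$ on $[0,\infty)$, and $0<h\le1$. By (4), each summand is minimized exactly when $d(a,b)=h$ and $\{d(a,o),d(o,b)\}=\{0,h\}$.

Consequently $g$ has exactly two minimizers, $u_A$ and $u_B$. The first is zero within the classes $A\cup\{o\}$ and $B$, and equals $h^q$ across them. The second is defined symmetrically. Let $g_0$ be their common value.

*The interaction of two copies.* Put $\delta=h^q/2$ and define a symmetric matrix $Q$ on $S\times S$. Its entries are $\delta$ on $A\times A$ and $B\times B$. They are $-\delta$ on $A\times B$, on $B\times A$ and at $(o,o)$. All others are zero.

Call a matrix $Z\in[-\delta,\delta]^{S\times S}$ *compatible* with pseudometrics $(u,u')$ if, for all indices,
$$
|Z(s,t)-Z(s',t)|\le u(s,s'),\qquad|Z(s,t)-Z(s,t')|\le u'(t,t').
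$$
Let $\Phi(u,u')$ be the minimum of $\sum_{s,t}|Z(s,t)-Q(s,t)|^p$ over compatible $Z$. The constraints are closed and $Z$ ranges over a compact set, so $\Phi$ is lower semicontinuous. By symmetry we may write
$$
\Phi_{=}=\Phi(u_A,u_A)=\Phi(u_B,u_B),\qquad\Phi_{\ne}=\Phi(u_A,u_B)=\Phi(u_B,u_A).
$$

We claim that $\Phi_{=}>\Phi_{\ne}$. Since $h^q=2\delta$, compatibility with these pairs means exactly that $Z$ is constant on each of the four products of classes. The three products that avoid $(o,o)$ have the same entries of $Q$ in both cases, up to sign, and contribute equally. The remaining product contributes the minimum over $z\in[-\delta,\delta]$ of
$$
f_{=}(z)=9|\delta-z|^p+6|z|^p+|\delta+z|^p\qquad\text{or}\qquad f_{\ne}(z)=10|\delta-z|^p+6|z|^p,
$$
respectively. The convex function $f_{=}$ has a negative right derivative at zero, also when $p=1$. Its minimum is thus attained at some $z>0$, where $f_{\ne}(z)<f_{=}(z)$. This proves the claim.

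*The complete network.* Take one copy of $S$ for each vertex of $\Gamma$. Between node $s$ of copy $i$ and node $t$ of copy $j\ne i$, set $W^q=\Lambda+Q(s,t)$ if $ij$ is an edge of $\Gamma$, and $W^q=\Lambda$ otherwise. The constant $\Lambda$ is chosen as follows.

Fix $\theta=\zeta(\Phi_{=}-\Phi_{\ne})/10$. Choose disjoint open neighborhoods of $u_A$ and $u_B$ such that moving the arguments of $\Phi$ from these points within their neighborhoods lowers it by at most $\theta$. Since $g$ is continuous and tends to infinity with $u$, there is $\beta>0$ such that $g\ge g_0+\beta$ outside the neighborhoods.

Let $\omega=(\Lambda^{1/q-1}/q)^p$. As $q>1$, this tends to zero when $\Lambda\to\infty$. By the mean value theorem, we can choose an integer $\Lambda\ge2$ such that $3\omega\Phi_{=}\le\beta$ and
$$
\Big|\sum_{s,t}\big|(\Lambda+Z(s,t))^{1/q}-(\Lambda+Q(s,t))^{1/q}\big|^p-\omega\sum_{s,t}|Z(s,t)-Q(s,t)|^p\Big|\le\theta\omega \tag{8}
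$$
for all $Z\in[-\delta,\delta]^{S\times S}$. None of these constants depends on $\Gamma$. We show that the resulting network $G$ satisfies
$$
\Big|\Delta_{p,q}(G)^p-kg_0-\omega\Big(\tfrac32k\,\Phi_{\ne}+(\Phi_{=}-\Phi_{\ne})\,\nu(\Gamma)\Big)\Big|\le3\theta\omega k. \tag{9}
$$

For the upper bound, give each copy the pseudometric $u_A$ or $u_B$ according to an optimal bipartition. Between two copies set $u=\Lambda+Z$, where $Z$ attains $\Phi$ for edges of $\Gamma$ and is zero otherwise. Triangles that meet two copies satisfy the triangle inequality by compatibility and because $\Lambda-\delta\ge1$. Those that meet three copies satisfy it because $\Lambda+\delta\le2(\Lambda-\delta)$. Summing (8) over the $3k/2$ edges gives the bound.

For the lower bound, let $u=d^q$ be arbitrary, with restriction $u_i$ to copy $i$. Call the copy *regular* if $u_i$ lies in one of the two neighborhoods, and place $i$ on the corresponding side of a bipartition. Place the other vertices arbitrarily.

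For an edge $ij$, subtract $\Lambda$ from the values of $u$ between its two copies and clip them to $[-\delta,\delta]$. The result is compatible with $(u_i,u_j)$, and clipping only moves entries toward $Q$. By (8), these pairs contribute at least $\omega(\Phi(u_i,u_j)-\theta)$ to $\mathcal E_p(d)^p$. If both copies are regular, this is at least $\omega(\Phi_{=}-2\theta)$ for an uncut edge and $\omega(\Phi_{\ne}-2\theta)$ for a cut edge. An irregular copy has an additional internal cost of at least $\beta\ge3\omega\Phi_{=}$, which pays for its three edges. This proves (9).

By (9), $\Delta_{p,q}(G)^p$ is $O(k)$ and determines $\nu(\Gamma)$ within $0.3\,\zeta k$. For a sufficiently small constant $c>0$, an approximation within $1+c$ therefore determines $\nu(\Gamma)$ within $\zeta k$. The weights come from a fixed finite set of algebraic numbers, and by (F3) they can be rounded to positive rationals with negligible effect. ∎

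## VI. Conclusion

We determined when a network can be projected onto its nearest $q$-metric. For $p\ge q$ the problem is tractable, and for $1<p<\infty$ its solution is then unique and continuous in the data. For $p<q$ these properties fail. In particular, least-squares fitting is tractable exactly up to the 2-metrics, while fitting with least absolute error is hard for every $q>1$. On general networks, every finite $q>p$ is harder to approximate than the ultrametric case. On complete networks we ruled out an approximation scheme for $p<q<\infty$, and we leave open whether a constant factor is achievable there.

## References

[1] S. Segarra, G. Carlsson, F. Mémoli and A. Ribeiro, "Metric representations of network data," arXiv:1911.00164, 2019.

[2] J. Brickell, I. S. Dhillon, S. Sra and J. A. Tropp, "The metric nearness problem," *SIAM J. Matrix Anal. Appl.*, vol. 30, 2008.

[3] M. Farach, S. Kannan and T. Warnow, "A robust model for finding optimal evolutionary trees," *Algorithmica*, vol. 13, 1995.

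[4] M. Křivánek and J. Morávek, "NP-hard problems in hierarchical-tree clustering," *Acta Informatica*, vol. 23, 1986.

[5] W. H. E. Day, "Computational complexity of inferring phylogenies from dissimilarity matrices," *Bull. Math. Biol.*, vol. 49, 1987.

[6] N. Ailon and M. Charikar, "Fitting tree metrics: Hierarchical clustering and phylogeny," *SIAM J. Comput.*, vol. 40, 2011.

[7] V. Cohen-Addad, D. Das, E. Kipouridis, N. Parotsidis and M. Thorup, "Fitting distances by tree metrics minimizing the total error within a constant factor," arXiv:2110.02807, 2021.

[8] C. Fan, A. C. Gilbert, B. Raichel, R. Sonthalia and G. Van Buskirk, "Generalized metric repair on graphs," arXiv:1908.08411, 2019.

[9] C. Fan, "Metric repair and testing via metric nearness," arXiv:2612.20704, 2026.

[10] F. Mémoli and Z. Wan, "On $p$-metric spaces and the $p$-Gromov-Hausdorff distance," arXiv:1912.00564, 2019.

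[11] J. de Leeuw, "Fitting distances by least squares," technical report, UCLA, 1993.

[12] D. Steinberg, "Computation of matrix norms with applications to robust optimization," M.Sc. thesis, Technion, 2005.

[13] J. Chuzhoy and S. Khanna, "Polynomial flow-cut gaps and hardness of directed cut problems," *J. ACM*, vol. 56, 2009.

[14] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014; arXiv:1305.1979.

[16] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[17] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[18] D. Moshkovitz, "The projection games conjecture and the NP-hardness of $\ln n$-approximating Set-Cover," *Theory of Computing*, vol. 11, 2015.

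[19] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour and M. Yannakakis, "The complexity of multiterminal cuts," *SIAM J. Comput.*, vol. 23, 1994.

[20] P. Berman and M. Karpinski, "On some tighter inapproximability results," in *Proc. ICALP*, 1999.
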